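\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,bm,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\h{\bm h}
\def\mC{\mathcal C}
\def\mH{\mathcal H}

\begin{document}
\title{\textbf{Free Products Beyond Two Factors: Complex Spectra and Sharp Thresholds for Exponential Blowup}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamical mean field theory (DMFT) predicts that random feature models, and other linear systems driven by a product of two free positive matrices, have a loss that grows like $\sqrt t$ at the interpolation threshold. We show that this law cannot be extended to longer products. For any number of bounded free positive factors, we prove a closed formula for the two-frequency correlation function. We then prove that one inequality, built from response functions, describes the entire spectrum of the limiting operator off the nonnegative real axis. This gives the exact exponential growth rate of the loss, with dimension taken to infinity before time. When two singular factors share the smallest rank, every non-scalar third factor causes exponential blowup, although the response function remains that of a stable symmetric system. We obtain the rate in closed form for projections, and the exact phase boundary for three Wishart factors whose smallest aspect ratio is at most $0.85$. Lastly, for each $k\ge3$ we find the sharp condition number $\kappa_k$ below which all free products of $k$ positive factors are stable. For three factors, $\kappa_3+\kappa_3^{-1}=10+8\sqrt3$.
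\end{abstract}

\section{Introduction}

Many learning rules pass an error vector through several fixed random matrices in succession. In a linear random feature model there are two of them, the empirical covariance of the data and the Gram matrix of the features \cite{BAP,ABZPP}. Bordelon and Pehlevan \cite{BP} used DMFT to study the general product of two free positive matrices. Its spectrum is real and nonnegative, but the matrix is non-normal and the loss need not decrease. For both Gaussian factors and projections of equal rank, they found that the loss diverges like $\sqrt t$, and they described this rate as universal. The same exponent has since been found for nonlinear random features \cite{LG} and power law spectra \cite{YMB}.

Here we ask how much of this picture survives when a third positive matrix, such as a preconditioner or a gradient sketch, enters the product. Three suitably aligned positive definite matrices can have a product with eigenvalues in the left half plane \cite{Bal}. The question is whether, and when, this happens for factors in generic relative position.

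Spectra of non-Hermitian products can be approached through matrix-valued fixed point equations, which generally have to be solved numerically \cite{BJN,BSS}. Explicit answers are known for $R$-diagonal operators \cite{HL}, for two correlated Gaussian factors \cite{ABK}, and for the limit of infinitely many factors close to the identity \cite{GJJN,HH}. The closest method to ours is that of Lehner \cite{Leh}, who located boundaries of spectra by expanding resolvents in centered free variables, following \cite{HL}. We adapt this expansion to products of any length and prove that it converges whenever the resolvent exists off the nonnegative real axis. To our knowledge, the resulting formula for three or more general positive factors and the sharp thresholds below are new.

\subsection*{Plan for this Paper}
Section \ref{sec:general} states the general results, which are proved in the appendices. We then treat the following examples.
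\begin{itemize}
\item \textbf{Products of Projections.} For any number of free projections we compute the exponential growth rate of the loss from the root of one polynomial.
\item \textbf{The Interpolation Threshold.} If two singular factors share the smallest rank, the loss grows exponentially as soon as any other factor is non-scalar. That factor can be arbitrarily close to the identity.
\item \textbf{Random Features with a Sketched Gradient.} For three Wishart factors, the double descent line widens into a phase of exponential growth. We find its boundary when the smallest aspect ratio is at most $(2+\sqrt2)/4$.
\item \textbf{Well-Conditioned Factors.} We find the sharp bound $\kappa_k$ on the condition numbers of $k\ge3$ free factors that guarantees stability, together with an extremal example.
\end{itemize}

\paragraph{Notation.} We write $\tr$ for the normalized trace, $\|X\|$ for the operator norm, and $\|X\|_2^2=\tr X^*X$. The elementary symmetric polynomial of degree $m$ is $e_m$. Our Laplace variable $s$ corresponds to $i\omega$ in \cite{BP}, and $\Omega=\mathbb C\setminus(-\infty,0]$. Positive constants $c,c'$ may change from line to line.

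\section{Linear Dynamics Driven by Many Free Factors}\label{sec:general}

We consider
\begin{align}
\frac{d}{dt}\h(t)=-\bm A_1\bm A_2\cdots\bm A_k\,\h(t),\qquad \h(0)\sim\mathcal N(0,\bm I).
\end{align}
The $N\times N$ matrices $\bm A_j$ are positive semidefinite, orthogonally invariant, and independent of each other and of $\h(0)$. We assume that, almost surely, their norms stay bounded and their spectral distributions converge to deterministic laws $\mu_j$ not concentrated at zero.

By asymptotic freeness \cite{Voi91,CS}, traces of polynomials in these matrices converge to those of free positive operators $A_j$ with laws $\mu_j$. These generate a von Neumann algebra with a faithful trace. Put $M=A_1\cdots A_k$. Expanding the exponential shows that, at fixed times and in probability,
\begin{align}
\frac1N\h(t)\cdot\h(t')\to C(t,t')\equiv\tr e^{-tM}e^{-t'M^*}.
\end{align}
All of our results concern this limit. We call $C(t,t)$ the loss and $p_j=1-\mu_j(\{0\})$ the rank of $A_j$. A factor is \emph{scalar} if $\mu_j$ is a point mass.

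\subsection{Response Functions}

The response equations of \cite{BP}, written for $k$ factors, are
\begin{align}\label{eq:resp}
T=\tr A_j(s_j+A_j)^{-1}\quad(1\le j\le k),\qquad s=\eta^{k-1}s_1\cdots s_k,\qquad \eta\equiv\frac{T}{1-T}.
\end{align}
A \emph{solution} at $s\neq0$ is a tuple $(T,s_1,\dots,s_k)$ satisfying \eqref{eq:resp}, with $T\ne0,1$ and all $s_j+A_j$ invertible. Let $\mu=\mu_1\boxtimes\cdots\boxtimes\mu_k$ be the spectral law of the symmetrized product $A_1^{1/2}\cdots A_{k-1}^{1/2}A_kA_{k-1}^{1/2}\cdots A_1^{1/2}$. Iterating the multiplicative subordination theorem \cite{Bia,BB} gives a solution that is analytic on $\Omega$, with
\begin{align}\label{eq:phys}
T(s)=\int\frac{\lambda\,d\mu(\lambda)}{s+\lambda},\qquad \mH(s)\equiv\frac{1-T(s)}{s}=\int\frac{d\mu(\lambda)}{s+\lambda}.
\end{align}
Its functions $s_j:\Omega\to\Omega$ commute with conjugation and preserve the upper half plane. We call this the \emph{physical} solution, and use it unless we say otherwise.

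\paragraph{Real Frequencies.} As $s_j$ decreases from $\infty$ to $0$, the trace in \eqref{eq:resp} increases from $0$ to $p_j$. The second equation allows $s\to0$ only if some $s_j\to0$. Thus, as $s$ decreases from $\infty$ to $0$, $T(s)$ increases from $0$ to $\min_jp_j$.

\subsection{Correlation Functions and the Spectrum}

With primes denoting evaluation at a second frequency $s'$, define
\begin{align}
b_j=\frac1TA_j(s_j+A_j)^{-1}-1,\qquad q=\eta\eta',\qquad v_j=\tr b_jb_j',\qquad r_j=\frac{1+v_j}{1+qv_j},
\end{align}
and
\begin{align}\label{eq:Gamma}
\Gamma(s,s')=q\sum_{j=1}^k\frac{v_j}{1+qv_j}\prod_{i>j}r_i=\frac{q}{1-q}\Big(\prod_{j=1}^kr_j-1\Big).
\end{align}
We abbreviate $\Gamma(s)=\Gamma(s,\bar s)$. In this case $q=|\eta|^2$ and $v_j=\|b_j\|_2^2$, and these expressions define $\Gamma$ for any solution, physical or not.

\begin{theorem}\label{thm:spec}
For $s\in\Omega$, the operator $s+M$ is invertible if and only if $\Gamma(s)<1$. In that case $\tr(s+M)^{-1}=\mH(s)$. If also $s'\in\Omega$, $\Gamma(s')<1$, and no $1+qv_j$ vanishes, then
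\begin{align}\label{eq:twopoint}
\mC(s,s')\equiv\tr(s+M)^{-1}(s'+M^*)^{-1}=\frac{\mH(s)\mH(s')}{1-\Gamma(s,s')}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $g=\sup\big(\{0\}\cup\{\re s: s\in\Omega,\ \Gamma(s)\ge1\}\big)$. If $g=0$, then $\limsup_{t\to\infty}t^{-1}\log C(t,t)\le0$. If $g>0$, there are constants $c,c',d>0$ such that
\begin{align}
c\,t^{-d}e^{2gt}\le C(t,t)\le c'\,t^{d}e^{2gt}\qquad\text{for all }t\ge1 .
\end{align}
\end{theorem}

By Theorem \ref{thm:spec}, the response function is $\tr e^{-tM}=\int e^{-\lambda t}d\mu(\lambda)$. It is nonincreasing for every $k$, so an instability is visible only in the correlation function. For $k\le2$ the spectrum of $M$ is nonnegative and $g=0$.

\paragraph{A Polynomial Form of the Criterion.} Clearing denominators in \eqref{eq:Gamma} gives
\begin{align}\label{eq:Phi}
(1-\Gamma)\prod_j(1+qv_j)=1-\Phi,\qquad \Phi\equiv\sum_{m=2}^k(q+q^2+\dots+q^{m-1})\,e_m(v_1,\dots,v_k).
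\end{align}
Hence $\Gamma(s)-1$ and $\Phi(s)-1$ have the same sign. Each monomial of $\Phi(s)$ is the squared Hilbert norm of an analytic function $\eta^lb_{j_1}\otimes\cdots\otimes b_{j_m}$, so $\Phi$ is subharmonic. If $\Gamma(s)<1$ for $0<\arg s\le\pi/2$, conjugation and the mean value inequality therefore give $\Gamma(s)<1$ for all $s\ne0$ with $\re s\ge0$.

\subsection{Angle Variables}

Take any solution with $\im T<0$. Since $\im T=-\im s_j\,\tr A_j|s_j+A_j|^{-2}$, every $s_j$ lies in the upper half plane. Define
\begin{align}
x=\arg(1-T),\quad y=-\arg T,\quad \sigma=x+y,\quad \delta_j=\arg s_j-\sigma,\quad \Theta=\sigma+\sum_j\delta_j .
\end{align}
Here $x$ and $y$ are two angles of the triangle with vertices $0,1,T$. Thus $\sigma<\pi$, $|T|=\sin x/\sin\sigma$ and $|1-T|=\sin y/\sin\sigma$. We have $\delta_j=\arg(\eta s_j)$, and $\Theta=\arg s$ modulo $2\pi$. For the physical solution $\Theta=\arg s$ exactly, by continuity from the positive axis.

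Let $Y=A_j(s_j+A_j)^{-1}$. The operator $s_jY(1-Y^*)$ is self-adjoint, which gives
\begin{align}\label{eq:ward}
\im(s_jT)=\im s_j\,\|Y\|_2^2,\qquad \im\big(s_j(1-\bar T)\big)=\im s_j\,\|1-Y\|_2^2 .
\end{align}
Since $\|Y\|_2^2=|T|^2(1+v_j)$ and $\|1-Y\|_2^2=|1-T|^2(1+qv_j)$, we find
\begin{align}\label{eq:angles}
1+v_j=\frac{\sin(x+\delta_j)\sin\sigma}{\sin x\,\sin(\sigma+\delta_j)},\quad
1+qv_j=\frac{\sin(y+\delta_j)\sin\sigma}{\sin y\,\sin(\sigma+\delta_j)},\quad
w_j\equiv\sqrt q\,v_j=\frac{\sin\delta_j}{\sin(\sigma+\delta_j)} .
\end{align}
In particular $0\le\delta_j<\pi-\sigma$.

\paragraph{Three Factors.} For $k=3$, multiply the identities $1-e^{-i\sigma}w_j=e^{i\delta_j}\sin\sigma/\sin(\sigma+\delta_j)$ together and by $e^{i\sigma}$, and take imaginary parts. Using $\sqrt q+1/\sqrt q=\sin^2\sigma/(\sin x\sin y)-2\cos\sigma$, we get
\[
1-\Phi=\frac{\sin^2\sigma}{\prod_j\sin(\sigma+\delta_j)}\Big[\sin\Theta-\frac{\prod_j\sin\delta_j}{\sin x\sin y}\Big].
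\]
So for $\im s>0$, the point $-s$ belongs to the spectrum of $A_1A_2A_3$ exactly when
\begin{align}
\sin\delta_1\sin\delta_2\sin\delta_3\ \ge\ \sin x\,\sin y\,\sin(\arg s).
\end{align}

\section{Warmup Problem: Products of Projections}

Let the $A_j$ be projections of ranks $0<p_1\le\dots\le p_k<1$, with $k\ge2$. Then $b_j=A_j/p_j-1$, so $v_j=(1-p_j)/p_j$ does not depend on frequency. Consequently $\Phi$ is an increasing polynomial in $q$ alone. Let $q_\star$ be the unique positive root of $\Phi=1$.

\begin{theorem}\label{thm:proj}
For free projections, with $[z]_+=\max(z,0)$,
\begin{align}
g=\frac1{\sqrt{q_\star}}\prod_{j=1}^k\big[p_j-(1-p_j)\sqrt{q_\star}\,\big]_+ .
\end{align}
For $k=3$, we have $g>0$ if and only if $(1-p_1)(p_2-p_1)(p_3-p_1)<p_1(1-p_2)(1-p_3)$.
\end{theorem}

\begin{proof}
If $\re s>0$, then \eqref{eq:phys} gives $|T(s)|\le T(\re s)$, and hence $|\eta(s)|\le\eta(\re s)$. It is therefore enough to consider $s>0$. Since $T=p_j/(1+s_j)$, equation \eqref{eq:resp} becomes
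\[
s=\eta^{-1}\prod_j\big(p_j-(1-p_j)\eta\big),\qquad 0<\eta<1/v_1 .
\]
This is decreasing in $\eta$, and $\Gamma\ge1$ exactly when $\eta\ge\sqrt{q_\star}$. The formula for $g$ follows. Finally, $g>0$ means that $\Phi>1$ at $q=v_1^{-2}$. For $k=3$ this reads $(v_1-v_2)(v_1-v_3)<v_2v_3(2+v_1+v_1^{-1})$, which is the stated inequality.
\end{proof}

For example, three projections of rank $1/2$ have $\Phi=4q+q^2$, so $q_\star=\sqrt5-2$ and $g\approx0.035$.

\section{Blowup at the Interpolation Threshold}

The $\sqrt t$ law of \cite{BP} occurs when two singular factors have equal rank. We now show that every non-scalar free factor added to such a pair destroys it, provided the pair still has the smallest rank.

\begin{theorem}\label{thm:fragile}
Suppose that $p=\min_jp_j<1$ is attained by two factors, and that at least one other factor is non-scalar. Then the spectrum of $M$ contains an interval $[-\epsilon,0]$ with $\epsilon>0$. In particular $g>0$.
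\end{theorem}

\begin{proof}
Since $\Phi$ is symmetric in the factors, we may label these three factors $1,2,3$. Let $s\downarrow0$, so that $T\uparrow p$ and $\sqrt q\to p/(1-p)$.

If $p_j=p$, then $s_j\to0$ and $A_j(s_j+A_j)^{-1}$ converges in $\|\cdot\|_2$ to the range projection of $A_j$. Thus $v_j\to(1-p)/p$ and $w_j=\sqrt q\,v_j\to1$. If $p_j>p$, then $s_j$ has a positive finite limit, and $w_j$ has a positive limit unless $A_j$ is scalar. In either case $w_3$ tends to some $w>0$. Keeping only the term $m=2$ of \eqref{eq:Phi} gives
\[
\liminf_{s\downarrow0}\Phi(s)\ge\lim_{s\downarrow0}\,(w_1w_2+w_1w_3+w_2w_3)=1+2w>1 .
\]
Theorem \ref{thm:spec} completes the proof.
\end{proof}

With two factors, $\Phi=w_1w_2$ tends to exactly one at zero frequency. The $\sqrt t$ law thus belongs to a system on the boundary of stability, and further factors can only add positive terms to this limit.

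\section{Random Feature Model with a Sketched Gradient}

Let $\bm A_j=\bm Z_j^\top\bm Z_j/n_j$, where $\bm Z_j\in\mathbb R^{n_j\times N}$ has independent standard Gaussian entries and $n_j/N\to\alpha_j$. Two such factors give the noise-free isotropic random feature model of \cite{BP}, with test loss $C(t,t)$. A third factor between them describes a gradient that is compressed by a fixed sketch before it is passed back through the frozen features. The sketch is unbiased, and it disappears as its aspect ratio tends to infinity.

\paragraph{Correlation Function.} The Marchenko--Pastur equation is $\eta s_j=1-T/\alpha_j$. For $\im s>0$, the cotangents of $x$, $y$ and $\delta_j$ are therefore $1-\re T$, $\re T$ and $\alpha_j-\re T$, each divided by $|\im T|$. By \eqref{eq:angles}, $r_j=(\cot\delta_j+\cot x)/(\cot\delta_j+\cot y)$, and we obtain
\begin{align}\label{eq:wishart}
\Gamma(s)=\frac{|T|^2}{u}\Big[\prod_{j}\Big(1+\frac u{\alpha_j}\Big)-1\Big],\qquad u=1-2\re T .
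\end{align}
This extends to all of $\Omega$ by conjugation and continuity. For $k=2$ it agrees with the formula of \cite{BP}.

\begin{theorem}\label{thm:wishart}
Consider three Wishart factors, multiplied in any order, with $\alpha_1\le\alpha_2\le\alpha_3$ and $\alpha_1<1$. Let
\[
\Delta=(\alpha_2-\alpha_1)(\alpha_3-\alpha_1)-\alpha_1(1-\alpha_1).
\]
\begin{enumerate}
\item[(a)] If $\Delta<0$, then $g>0$.
\item[(b)] If $\Delta\ge0$ and $\alpha_1\le(2+\sqrt2)/4$, then $g=0$.
\item[(c)] If $\alpha_1=\alpha_2=\alpha$ is fixed and $\alpha_3\to\infty$, then $g=\dfrac{(1-\alpha)^3}{4\alpha\,\alpha_3^2}+O(\alpha_3^{-3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_1$ and $\epsilon=\alpha-\re T$. Expanding \eqref{eq:wishart} gives
\begin{align}\label{eq:w3}
\Gamma=\frac{|T|^2}{\alpha^2}\Big[1+2\epsilon+(1-\alpha+2\epsilon)\frac{2\alpha\epsilon-\Delta}{\alpha_2\alpha_3}\Big].
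\end{align}
As $s\downarrow0$ this tends to $1-(1-\alpha)\Delta/(\alpha_2\alpha_3)$, which proves (a).

Now let $0<\arg s\le\pi/2$. Then $x+y+\delta_1\le\pi/2$, where $\delta_1=\arg(\alpha-T)$. It follows that $0<\epsilon<\alpha$ and $\re[\bar T(1-T)(\alpha-T)]\ge0$. The latter inequality is
\begin{align}\label{eq:lens}
\frac{|T|^2}{\alpha^2}\le\frac{1-\epsilon/\alpha}{1+\epsilon}.
\end{align}
Under the assumptions of (b), the Cauchy--Schwarz inequality gives
\[
\sqrt{\alpha_2\alpha_3}\ge\alpha+\sqrt{(\alpha_2-\alpha)(\alpha_3-\alpha)}\ge\alpha+\sqrt{\alpha(1-\alpha)}\ge\sqrt2\,\alpha .
\]
Therefore
\[
(1+\epsilon)\Gamma\le\Big(1-\frac\epsilon\alpha\Big)\Big[1+2\epsilon+(1-\alpha+2\epsilon)\frac\epsilon\alpha\Big]=1+\epsilon-(1-\alpha+2\epsilon)\frac{\epsilon^2}{\alpha^2}<1+\epsilon ,
\]
and (b) follows from the remark after \eqref{eq:Phi}.

For (c), the bracket in \eqref{eq:w3} equals $1+2\epsilon+(1-\alpha+2\epsilon)^2/\alpha_3$. Since $2\delta_1\le\pi/2$, we have $|\alpha-T|\le\sqrt2\,\epsilon$. This bound and \eqref{eq:lens} also hold for $s>0$, by continuity. If $\Gamma\ge1$, then \eqref{eq:lens} forces $\epsilon=O(\alpha_3^{-1})$. In that range,
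\[
\Gamma=1-\frac{2(1-\alpha)}{\alpha}\epsilon+\frac{(1-\alpha)^2}{\alpha_3}+O(\alpha_3^{-2}),\qquad s=\frac{1-\alpha}{\alpha^3}(\alpha-T)^2+O(\alpha_3^{-3}).
\]
So the largest $\epsilon$ with $\Gamma\ge1$ is $\alpha(1-\alpha)/(2\alpha_3)+O(\alpha_3^{-2})$, whether or not we restrict to real $s$. Since $\re[(\alpha-T)^2]\le\epsilon^2$, with equality for real $s$, the claim follows.
\end{proof}

\paragraph{Nearly Square Factors.} Some restriction on $\alpha_1$ is needed in (b). When all $\alpha_j=1$ and $T=0.9$, equation \eqref{eq:wishart} gives $\Gamma=1.0044$. All nearby aspect ratios therefore have $g>0$, including some with $\Delta>0$.

\section{Well-Conditioned Factors}

Instability does not require singular factors. For $k\ge3$, let $\vartheta_k$ be the unique root in $(0,\pi/(2k))$ of the first equation below, and define $\kappa_k>1$ by the second:
\begin{align}\label{eq:kappa}
(k-1)\sin\vartheta_k=\cos\big((k-1)\vartheta_k\big),\qquad \frac{\kappa_k+1}{2\sqrt{\kappa_k}}=\frac{k\sin\vartheta_k}{\cos k\vartheta_k}.
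\end{align}

\begin{theorem}\label{thm:kappa}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] If every $A_j$ is invertible with condition number at most $\kappa<\kappa_k$, then $\|e^{-tM}\|$ and $C(t,t)$ decay exponentially.
\item[(b)] If $\kappa>\kappa_k$ and every $\mu_j$ puts mass $1/2$ on each of $\kappa^{-1/2}$ and $\kappa^{1/2}$, then $g>0$.
\end{enumerate}
\end{theorem}

\paragraph{Values of the Threshold.} For $k=3$ we have $\sin\vartheta_3=(\sqrt3-1)/2$, which gives $\kappa_3+\kappa_3^{-1}=10+8\sqrt3$ and $\kappa_3\approx23.8$. As $k\to\infty$, the product $(k-1)\vartheta_k$ converges to the root $\vartheta$ of $\vartheta=\cos\vartheta$. Expanding \eqref{eq:kappa} then gives
\begin{align}
\log\kappa_k\sim\sqrt{\frac{8(1+\sin\vartheta)}{k}}\approx\frac{3.66}{\sqrt k}.
\end{align}
Freeness is needed in (a). If $\bm S_j$ are the reflections in three lines of the plane at mutual angles $\pi/3$, then $\tr\prod_j(\bm I+\varrho\bm S_j)=1-3\varrho^2/2$. This product is already unstable once the condition number exceeds $5+2\sqrt6\approx9.9$.

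\subsection{Stability Below the Threshold}

Put $n=k-1$. Suppose that $\Gamma(s)\ge1$ at some $s$ with $0<\arg s\le\pi/2$. We show that $\kappa\ge\kappa_k$. This proves (a): by the remark after \eqref{eq:Phi} and the invertibility of $M$, the spectrum of $M$ then lies in the open right half plane whenever $\kappa<\kappa_k$.

\paragraph{Conditioning Bounds the Angles.} Let $\langle\cdot\rangle$ denote the probability measure proportional to $|s_j+\lambda|^{-2}d\mu_j(\lambda)$. By \eqref{eq:ward}, the formula for $\im T$, and the Kantorovich inequality,
\begin{align}\label{eq:kant}
\frac{\sin(x+\delta_j)\sin(y+\delta_j)}{\sin x\sin y}=\frac{\langle\lambda^2\rangle}{\langle\lambda\rangle^2}\le\frac{(\kappa+1)^2}{4\kappa}.
\end{align}

\paragraph{Reduction to Equal Angles.} From now on we view $\Gamma$ as a function of the angles through \eqref{eq:angles}, with $q=\sin^2x/\sin^2y$. Since $\Theta\le\pi/2$, the left side of \eqref{eq:kant} increases with $\delta_j$ in the relevant range. Also
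\[
\frac{\partial\log r_j}{\partial\delta_j}=\frac{\sin(y-x)}{\sin(x+\delta_j)\sin(y+\delta_j)},
\]
so $\log r_j$ is concave in $\delta_j$ when $q<1$ and convex when $q>1$. By \eqref{eq:Gamma}, replacing all $\delta_j$ by their mean $\delta$ does not decrease $\Gamma$. The case $q=1$ follows by continuity. The replacement preserves $\Theta$ and the bound in \eqref{eq:kant}, and $\delta>0$ because $\Gamma\ge1$.

Write $q=e^{-2\chi}$ and
\[
w=\frac{\sin\delta}{\sin(\sigma+\delta)},\qquad \Lambda=\sqrt{(1+we^\chi)(1+we^{-\chi})},\qquad D=\frac{\sin\sigma}{\sin(\sigma+\delta)} .
\]
By \eqref{eq:angles}, the bound in \eqref{eq:kant} says that $\Lambda/D\le(\kappa+1)/(2\sqrt\kappa)$. We bound $w\Lambda^{k-2}$ from below and $wD^{k-2}$ from above.

\paragraph{The Numerator.} We claim that $\Phi\ge1$ implies
\begin{align}\label{eq:num}
w\Lambda^{k-2}\ge\frac1n\Big(\frac kn\Big)^{k-2}.
\end{align}
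If $w\ge1/n$, this follows from $\Lambda\ge1+w$. Otherwise write $w=\sinh a/\sinh na$ with $a>0$. The identity
\[
1+we^{\pm ka}=e^{\pm a}\,\frac{\sinh ka}{\sinh na}
\]
shows that $q\prod_jr_j=1$, and hence $\Phi=1$, when $|\chi|=ka$. At fixed $w$, both $\Phi$ and $\Lambda$ are strictly increasing functions of $|\chi|$. So $|\chi|\ge ka$ and
\[
w\Lambda^{k-2}\ge\frac{\sinh a\,\sinh^{k-2}ka}{\sinh^{n}na}.
\]
With $\psi(z)=z\coth z$, the logarithmic derivative of the right side is
\[
a^{-1}\big[\psi(a)+(k-2)\psi(ka)-n\psi(na)\big].
\]
It is nonnegative by Jensen's inequality, because $\psi$ is convex and $1+(k-2)k=n^2$. The limit $a\to0$ gives \eqref{eq:num}.

\paragraph{The Denominator.} The quantity $wD^{k-2}=\sin\delta\,\sin^{k-2}\sigma/\sin^n(\sigma+\delta)$ increases when $(\sigma,\delta)$ is dilated, since $z\cot z$ decreases on $(0,\pi)$. To bound it we may thus assume $\sigma+k\delta=\pi/2$. On this line
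\begin{align}\label{eq:line}
w=\frac{\sin\delta}{\cos n\delta},\qquad D=\frac{\cos k\delta}{\cos n\delta},
\end{align}
and
\[
\frac{d}{d\delta}\log(wD^{k-2})=\cot\delta+n^2\tan n\delta-(n^2-1)\tan k\delta=\frac{w^{-1}-n^2w}{\cos k\delta}.
\]
Since $w$ increases with $\delta$, the maximum is at $w=1/n$, that is, at $\delta=\vartheta_k$. Its value is $n^{-1}(\cos k\vartheta_k/\cos n\vartheta_k)^{k-2}$. Combining this with \eqref{eq:num} gives
\[
\frac{\kappa+1}{2\sqrt\kappa}\ge\frac\Lambda D\ge\frac kn\,\frac{\cos n\vartheta_k}{\cos k\vartheta_k}=\frac{k\sin\vartheta_k}{\cos k\vartheta_k}.
\]
Hence $\kappa\ge\kappa_k$, which proves (a). \qed

\subsection{An Extremal Example}

For the two-point law in (b), set all $s_j=e^{i\theta}$ with $0<\theta\le\pi/2$, and define $T$ and $s$ by \eqref{eq:resp}. The law is invariant under $\lambda\mapsto1/\lambda$, so $\bar T=1-T$ and $q=1$. On its support, $|s_j+\lambda|^{-2}$ is proportional to $1/\lambda$, which gives equality in \eqref{eq:kant}. Therefore
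\[
\frac{1+w}{D}=\frac{\kappa+1}{2\sqrt\kappa},\qquad \Gamma=\frac{kw}{1+w}.
\]
The angle $\Theta$ tends to zero with $\theta$ and is at least $\theta$, so we can choose $\theta$ with $\Theta=\pi/2$. By Lemma \ref{lem:branch} in Appendix \ref{app:branch}, this solution is the physical one at a point of the imaginary axis.

By \eqref{eq:line}, $(1+w)/D$ is an increasing function of $\delta$. It equals $(\kappa_k+1)/(2\sqrt{\kappa_k})$ at $\delta=\vartheta_k$. Thus $\kappa>\kappa_k$ implies $w>1/n$, and so $\Gamma>1$. By continuity $\Gamma>1$ at nearby points with $\re s>0$, which proves (b). \qed

\section{Discussion}

The form $\mH\mH'/(1-\Gamma)$ of the correlation function in \cite{BP} holds for any number of free positive factors, and its denominator locates the complex spectrum without Hermitianization. The subexponential growth found there is special to two factors. At the interpolation threshold it fails for every non-scalar third factor of no smaller rank, and for invertible factors it can fail as soon as the condition number exceeds $\kappa_k$.

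Our growth rates take $N\to\infty$ before $t\to\infty$, as DMFT does. We have not computed the eigenvalue density inside the spectrum or proved convergence of the eigenvalues at finite $N$. The sketched dynamics is also not a gradient flow, so Theorem \ref{thm:wishart} does not conflict with the $\sqrt t$ law for exact gradients.

\appendix
\section*{Appendix}

\section{Expansion of the Resolvent}\label{app:expansion}

We first show that $\Gamma<1$ implies invertibility. A \emph{reduced word} is a product $b_{i_1}\cdots b_{i_m}$ in which neighboring indices differ. Since $\tr b_j=0$, freeness implies that nonempty reduced words have trace zero, that distinct words are orthogonal, and that $\|b_{i_1}\cdots b_{i_m}\|_2^2=v_{i_1}\cdots v_{i_m}$. We discard letters with $b_j=0$. The next lemma is a known form of the Haagerup inequality \cite{Haa,Leh,RX}, and we recall its proof.

\begin{lemma}\label{lem:haag}
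If $Z$ is a linear combination of reduced words of length $m$, then $\|Z\|\le(m+1)(1+k\rho)\|Z\|_2$, where $\rho=\max_j\|b_j\|/\|b_j\|_2$.
\end{lemma}

\begin{proof}
Normalize $\|b_j\|_2=1$. On the free product Hilbert space, let $P_j$ project onto the tensors whose first factor is a centered function of $A_j$. Since $(1-P_j)b_j(1-P_j)=0$,
\[
b_j=\ell_j+d_j+\tilde\ell_j^{\,*},\qquad \ell_j=P_jb_j(1-P_j),\quad d_j=P_jb_jP_j,\quad \tilde\ell_j=P_jb_j^*(1-P_j).
\]
The operators $\ell_j$ and $\tilde\ell_j$ are partial isometries. Because $P_iP_j=0$ for $i\ne j$, the only terms that survive in a reduced word have the pattern $\ell\cdots\ell\,\tilde\ell^*\cdots\tilde\ell^*$ or $\ell\cdots\ell\,d\,\tilde\ell^*\cdots\tilde\ell^*$.

Since $\sum_j\ell_j\ell_j^*\le1$, the row formed by all products of the $\ell_j$ of a given length is a contraction. The same holds for the $\tilde\ell_j$. Each of the $m+1$ patterns of the first kind is thus a row, times a matrix of coefficients of $Z$, times a column. That matrix has Frobenius norm $\|Z\|_2$, which bounds the contribution. Each of the $m$ patterns of the second kind is bounded in the same way by $k\rho\|Z\|_2$, after summing over the index of $d$.
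\end{proof}

When $s+M$ is invertible, we decompose the resolvent into the fields
\begin{align}
X_k=(s+M)^{-1},\qquad X_{j-1}=A_jX_j\quad(1\le j\le k).
\end{align}

\begin{lemma}\label{lem:suff}
If a solution at $s$ has $\Gamma<1$, then $s+M$ is invertible and
\begin{align}\label{eq:traces}
\tr X_k=(1-T)/s,\qquad \tr X_{j-1}=\eta s_j\tr X_j .
\end{align}
In particular, at most one solution at $s$ has $\Gamma<1$. On each compact subset of $\Omega$, the physical solution satisfies $\|(s+M)^{-1}\|\le c'(1-\Gamma(s))^{-2}$ wherever $\Gamma(s)<1$.
\end{lemma}

\begin{proof}
We solve the equations
\begin{align}\label{eq:cavity}
u_j=1+\sum_{i>j}b_iu_i-\eta\sum_{i<j}b_iu_i
\end{align}
by iteration. The index $i=j$ is absent, so this expresses $b_ju_j$ as a series of nonempty reduced words. Let $z^{(m)}_j$ be the squared 2-norm of its part of length $m$. By orthogonality,
\[
z^{(1)}=v,\qquad z^{(m+1)}=Kz^{(m)},\qquad (Kz)_j=v_j\Big(\sum_{i>j}z_i+q\sum_{i<j}z_i\Big).
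\]
Put $\xi_j=\frac{v_j}{1+qv_j}\prod_{i>j}r_i$, so that $\Gamma=q\sum_j\xi_j$. Telescoping gives
\[
\prod_{i>j}r_i=1+(1-q)\sum_{i>j}\xi_i=1-\Gamma+\sum_{i>j}\xi_i+q\sum_{i\le j}\xi_i .
\]
Multiplying by $v_j$, we get $\xi=(1-\Gamma)v+K\xi$. Since $c\,\xi\le v\le c'\xi$ entrywise, it follows that $K\xi\le(1-c(1-\Gamma))\xi$. Hence $z^{(m)}_j\le c'(1-c(1-\Gamma))^{m-1}$. By Lemma \ref{lem:haag} the series converges in operator norm, with $\|b_ju_j\|\le c'(1-\Gamma)^{-2}$. For the physical solution the constants are uniform on compact sets, because $b_j(s)$ is continuous and never vanishes when $A_j$ is non-scalar.

Define $V_j=1+\sum_{i>j}b_iu_i-\eta\sum_{i\le j}b_iu_i$ for $0\le j\le k$. Then $\tr V_j=1$, and \eqref{eq:cavity} gives
\[
V_j=(1-\eta b_j)u_j,\qquad V_{j-1}=(1+b_j)u_j,\qquad V_k+\eta V_0=1+\eta .
\]
The definition of $b_j$ implies $A_j(1-\eta b_j)=\eta s_j(1+b_j)$. Therefore $A_jV_j=\eta s_jV_{j-1}$, and $MV_k=\eta sV_0$ by \eqref{eq:resp}. It follows that
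\[
(s+M)V_k=s(1+\eta)=\frac s{1-T}.
\]
A right inverse in a finite von Neumann algebra is an inverse. So $X_k=(1-T)V_k/s$, and all the claims follow.
\end{proof}

\section{Schwinger--Dyson Equations}\label{app:sd}

For the converse we must allow for holes in the spectrum, which cannot be reached by analytic continuation from infinity. We therefore derive the DMFT equations directly from invertibility. The tool is Voiculescu's liberation derivation \cite{Voi99}, used in the manner of Pastur and Vasilchuk \cite{PV}.

\begin{lemma}\label{lem:nec}
If $s\notin\mathbb R$ and $s+M$ is invertible, then some solution at $s$ has $\Gamma<1$.
\end{lemma}

\paragraph{The Basic Identity.} Fix $j$, write $A=A_j$, and let $E$ be the trace preserving conditional expectation onto functions of $A$. Define a derivation by $\partial f=f\otimes1-1\otimes f$ for polynomials $f$ in $A$, and $\partial A_i=0$ for $i\ne j$. Then
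\begin{align}\label{eq:sd}
(\tr\otimes\tr)\,\partial W=0
\end{align}
for every polynomial $W$ in the factors. Indeed, for an alternating product of centered elements, each term of $\partial W$ has a leg that is a nonempty product of the same kind.

The identity extends to products containing $Z^{-1}$, for any invertible polynomial $Z$, with $\partial Z^{-1}=-Z^{-1}(\partial Z)Z^{-1}$. To see this, put $J=1-Z^*Z/\|Z\|^2$, so that $\|J\|<1$ and $Z^{-1}=\|Z\|^{-2}\sum_{m\ge0}J^mZ^*$. This series can be differentiated term by term in the projective tensor norm, since $\|\partial J^m\|\le m\|J\|^{m-1}\|\partial J\|$.

\paragraph{Response Equations.} Let $L=A_1\cdots A_{j-1}$ and $F=X_jL$, and define
\[
T=\tr X_0=\tr AF,\qquad \gamma_j=\tr F,\qquad \beta_j=\tr(A-AFA).
\]
Then $\tr X_k=(1-T)/s$ and $\partial X_j=-FA\otimes X_j+F\otimes AX_j$. Apply \eqref{eq:sd} to $X_jBf$ and to $AX_jBf$, where $B\in\{1,L\}$ and $f$ is any polynomial in $A$. This gives
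\begin{align}
(1-T+\gamma_jA)\,E[X_jB]&=\tr X_jB,\label{eq:sd1}\\
(\beta_j+TA)\,E[X_jB]&=\tr AX_jB.\label{eq:sd2}
\end{align}
The trace of \eqref{eq:sd1} with $B=1$ is
\begin{align}\label{eq:sd3}
\gamma_j\tr X_{j-1}=T\tr X_j .
\end{align}

\paragraph{Excluding Degenerate Values.} We show that $T\ne0,1$. With $U=A_{j+1}\cdots A_k$, we have $F=UL(s+AUL)^{-1}$. So a cyclic rotation of the factors preserves invertibility, $T$, and the numbers $\gamma_j,\beta_j$ attached to each factor.

Suppose $T=0$. By \eqref{eq:sd1} with $B=L$, the operator $1+\gamma_jA_j$ is invertible and $\gamma_j\tau_j=T=0$, where $\tau_j=\tr A_j(1+\gamma_jA_j)^{-1}$. If $\gamma_j$ were nonreal, $\tau_j$ would be nonreal too, so both are real. Taking $B=1$ gives $\tr X_{j-1}=\tau_j\tr X_j$, and hence $\prod_j\tau_j=sT=0$. Rotate the factors so that $\tau_1=0$. Then $\gamma_1\ne0$, since $\tr A_1>0$. But $\gamma_1=\tr X_1=\tau_2\cdots\tau_k/s$, which forces $s$ to be real.

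Suppose $T=1$. By \eqref{eq:sd2} with $B=L$, we have $E[F]=(\beta_j+A_j)^{-1}$. Since $\tr A_jE[F]=1$ is real, $\beta_j$ and $\gamma_j$ are real. By \eqref{eq:sd3}, $\prod_j\gamma_j=\tr X_k=0$. Rotate the factors so that $\gamma_k=0$. Then $\beta_k\ne0$, since otherwise $\gamma_k=\tr A_k^{-1}>0$. But $\beta_k=s\tr X_{k-1}=s\gamma_1\cdots\gamma_{k-1}$, which again forces $s$ to be real.

\paragraph{Constructing a Solution.} Since $T\neq0,1$, descending induction in \eqref{eq:sd3} shows that all $\gamma_j$ and $\tr X_j$ are nonzero. Set $s_j=(1-T)/\gamma_j$. Then \eqref{eq:sd1} gives $E[F]=(s_j+A_j)^{-1}$, so $T=\tr A_j(s_j+A_j)^{-1}$. Multiplying the equations \eqref{eq:sd3} gives $s=\eta^{k-1}\prod_js_j$.

We thus have a solution that depends analytically on $s$. The function $T$ is not locally constant, since otherwise the $s_j$, and hence $s$, would be constant.

\paragraph{Correlation Equations.} Let $\bar s'$ be a second nonreal point with $\bar s'+M$ invertible. We use primes for the adjoints of the quantities constructed at $\bar s'$. Then $\partial X_j'=-X_j'A\otimes F'+X_j'\otimes AF'$. Applying \eqref{eq:sd} to $X_jX_j'f$ gives
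\[
\gamma_j(s_j+A)\,E[X_jX_j']=\big(\tr X_jX_j'A+s_j'\tr X_jX_j'\big)\,(s_j'+A)^{-1}.
\]
So $E[X_jX_j']$ is a scalar multiple of $(s_j+A)^{-1}(s_j'+A)^{-1}$. Comparing its traces against $A^2$ and $1$, we obtain
\[
\tr X_{j-1}X_{j-1}'=q\,s_js_j'\,r_j\tr X_jX_j'
\]
whenever $1+qv_j\neq0$. Multiplying over $j$ gives $\tr X_0X_0'=ss'q\big(\prod_jr_j\big)\mC$. On the other hand, $X_0=1-sX_k$ gives $\tr X_0X_0'=ss'\mC-(1-T)(1-T')(1-q)$. By \eqref{eq:Gamma}, these combine to
\begin{align}\label{eq:closed}
(1-q)\Big[(1-\Gamma)\,\mC-\frac{(1-T)(1-T')}{ss'}\Big]=0 .
\end{align}
Since $\eta$ is not locally constant, $q\ne1$ on a dense set, so the bracket vanishes by continuity. Taking $s'=\bar s$ gives $(1-\Gamma)\|X_k\|_2^2=|1-T|^2/|s|^2>0$. This proves Lemma \ref{lem:nec}. \qed

\section{Selecting the Physical Solution}\label{app:branch}

\begin{lemma}\label{lem:branch}
Consider solutions with $\im T<0$.
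\begin{enumerate}
\item[(a)] If $\Gamma<1$, then $\Theta<\pi$. For $k=2$ the converse also holds.
\item[(b)] A solution with $\Theta<\pi$ has $\im s>0$ and is the physical one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $q+\dots+q^{m-1}\ge(m-1)q^{m/2}$,
\[
1-\Phi\le1-\sum_{m\ge2}(m-1)e_m(w)=\Big(1-\sum_j\frac{w_j}{1+w_j}\Big)\prod_j(1+w_j),
\]
with equality for $k=2$. Put $\phi=\pi-\sigma$. By \eqref{eq:angles}, $w_j/(1+w_j)=f(\delta_j)$, where
\[
f(\delta)=\frac12\Big(1+\frac{\tan(\delta-\phi/2)}{\tan(\phi/2)}\Big).
\]
This function increases from $0$ to $1$ on $[0,\phi]$. It is concave on $[0,\phi/2]$ and satisfies $f(\delta)+f(\phi-\delta)=1$. For $k=2$ it follows that $\Gamma<1$ exactly when $\delta_1+\delta_2<\phi$, that is, when $\Theta<\pi$.

For general $k$, $\Gamma<1$ implies $\sum_jf(\delta_j)<1$. If all $\delta_j\le\phi/2$, concavity gives $f(\delta_j)\ge\delta_j/\phi$, so $\sum_j\delta_j<\phi$. Otherwise, say $\delta_1>\phi/2$, and put $\delta'=\phi-\delta_1$. Then $\sum_{j\ge2}f(\delta_j)<f(\delta')$, so each of these $\delta_j$ is below $\delta'$. Concavity gives $f(\delta_j)\ge\delta_jf(\delta')/\delta'$, and hence $\sum_{j\ge2}\delta_j<\delta'$. In both cases $\Theta<\pi$.

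(b) Such a solution has $\arg s=\Theta\in(0,\pi)$, as does the physical one. We prove by induction on $k$ that it is unique. For $k=1$ we have $s_1=s$.

For $k\ge2$, the triple $(T,s_1,s_2)$ is a solution for the pair $A_1,A_2$ at $s_{12}=\eta s_1s_2$. Its total angle is $\arg s_{12}=\sigma+\delta_1+\delta_2<\pi$, so it has $\Gamma<1$ by (a). By Lemma \ref{lem:suff}, the triple is determined by $s_{12}$, and
\[
T=\tr A_1A_2(s_{12}+A_1A_2)^{-1}=\tr A_{12}(s_{12}+A_{12})^{-1},\qquad A_{12}=A_1^{1/2}A_2A_1^{1/2}.
\]
The operator $A_{12}$ is positive, nonzero, and free from the remaining factors. So $(T,s_{12},s_3,\dots,s_k)$ is a solution for $k-1$ factors with the same $s$ and $\Theta$. It is unique by induction.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:spec}.} If $\Gamma(s)<1$, Lemma \ref{lem:suff} gives invertibility and the formula for the trace.

Conversely, suppose that $s$ is nonreal and $s+M$ is invertible. Lemma \ref{lem:nec} supplies a solution with $\Gamma<1$. Its $T$ is nonreal, since otherwise all $s_j$, and hence $s$, would be real. Applying Lemma \ref{lem:branch} to this solution or to its complex conjugate shows that it is physical. So $\Gamma(s)<1$, and the vanishing of the bracket in \eqref{eq:closed} gives $(1-\Gamma)\mC=\mH\mH'$ at nonreal frequencies.

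This identity extends by continuity to positive frequencies at which the resolvents exist. Since $\mH$ does not vanish on $\Omega$, it proves \eqref{eq:twopoint}. Taking $s'=s>0$ shows that $\Gamma(s)<1$ in the remaining case. \qed

\section{From Frequency to Time}\label{app:time}

We prove Theorem \ref{thm:rate}. By Theorem \ref{thm:spec}, $g$ is the larger of zero and the greatest real part in the spectrum of $-M$. When $g=0$, the claim follows from the spectral radius formula and $C(t,t)\le\|e^{-tM}\|^2$. Assume from now on that $g>0$.

\paragraph{Upper Bound.} The {\L}ojasiewicz inequality \cite{BM} states that, on a compact set, the modulus of a real analytic function is at least a constant times a power of the distance to its zero set. The function $1-\Gamma(s)$ is real analytic on $\Omega$ and positive for $\re s>g$. Hence, for some $m\ge0$,
\[
1-\Gamma(s)\ge c\,(\re s-g)^{m/2}\qquad\text{when } g<\re s\le g+1,\quad |\im s|\le\|M\|+1 .
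\]
By Lemma \ref{lem:suff}, the resolvent is bounded there by $c'(\re s-g)^{-m}$. For $t\ge1$, integrate $e^{st}(s+M)^{-1}$ around the rectangle with sides $\re s=g+1/t$, $\re s=-\|M\|-1$ and $\im s=\pm(\|M\|+1)$. On the last three sides the resolvent has norm at most one. We obtain
\begin{align}\label{eq:upper}
\|e^{-tM}\|\le c'(1+t)^me^{gt}\qquad(t\ge0),
\end{align}
which gives the upper bound.

\paragraph{Lower Bound.} Let $\varphi(t)=e^{-gt}\|e^{-tM}\|_2$. By \eqref{eq:upper},
\[
\varphi(t)\le c'(1+t)^m,\qquad \varphi(t+t')\le c'(1+t')^m\varphi(t).
\]
The spectrum is compact, so some $s_\star$ has $\re s_\star=g$ and $\Gamma(s_\star)=1$. Since $\Gamma$ is smooth, $1-\Gamma(s_\star+\epsilon)\le c'\epsilon$ for $0<\epsilon\le1$. We use \eqref{eq:twopoint} and split the Laplace integral for the resolvent at a time $t\ge1$:
\[
c\,\epsilon^{-1/2}\le\|(s_\star+\epsilon+M)^{-1}\|_2\le\int_0^\infty e^{-\epsilon t'}\varphi(t')\,dt'\le c't^{m+1}+c'\epsilon^{-m-1}\varphi(t).
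\]
Choose $\epsilon$ to be a small constant times $t^{-2m-2}$, so that the first term on the right is at most half the left side. Then $\varphi(t)\ge c\,t^{-(m+1)(2m+1)}$ for every $t\ge1$. Since $C(t,t)=e^{2gt}\varphi(t)^2$, this completes the proof. \qed

\end{document}
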